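\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MMSE}{\mathrm{MMSE}}

\title{Statistical mechanics of extensive-rank tensor decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiway data are often modeled as a noisy sum of rank-one tensors. An order-$p$ tensor with sides of order $N$ has room for order $N^{p-1}$ such components, yet the dynamic mean-field theory of message passing has been established only at fixed rank. We prove it for every rank up to any constant multiple of $N^{p-1}$. The result holds for all orders $p\ge3$, all aspect ratios and mode-dependent priors, with or without missing entries. It concerns sign-symmetric factors that are told apart by side information, which may be arbitrarily weak, and it contains the model of Kadmon and Ganguli as a special case. The fixed-rank equations stay exact up to rank $o(N^{p-1})$. At rank of order $N^{p-1}$ they acquire an explicit interference term. We also prove that message passing attains the minimum mean square error when no discontinuous transition intervenes. For Gaussian factors this holds at every such rank, shape and positive noise level, once the side information has correlation above $(p-2)/(p-1)$ with the factors.
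\end{abstract}

\section{Introduction}

Splitting a multiway array into rank-one terms, the CP decomposition, is a standard way to find structure in data \cite{kolda}. Unlike a matrix, a tensor of order $p\ge3$ can hold many more identifiable components than its side length $N$. Counting parameters puts the ceiling at rank of order $N^{p-1}$, which we call \emph{extensive}. The standard guarantees for random tensors lie far below this ceiling. For $p=3$, sum-of-squares methods reach rank $N^{3/2}$ up to logarithms \cite{mss}, and the local analysis of alternating updates in \cite{agj} needs rank $o(N^{3/2})$. There is evidence that polynomial-time algorithms cannot pass the exponent $3/2$ without some initial knowledge of the components \cite{wein}.

Approximate message passing (AMP) is attractive because its error can be computed exactly, by a recursion known as state evolution or dynamic mean-field theory \cite{bm}. Lesieur et al.\ \cite{lesieur} developed this theory for symmetric tensors. Kadmon and Ganguli \cite{kg} derived it, by physics arguments, for tensors of arbitrary shape with a different prior on each mode. Cheng et al.\ \cite{cheng} recently proved the recursion of \cite{kg}, and extended it to general cores. In all these works the rank is fixed as $N\to\infty$.

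At growing rank, the available recursions are predictions. They originate in bilinear AMP for matrices \cite{parker,kabashima}. For tensors they were derived at rank proportional to $N$ in \cite{cpgamp}, and for sparsely sampled tensors whose rank grows more slowly than any power of $N$ in \cite{cavaliere}. Such predictions need proof: for fully observed matrices of extensive rank, Maillard et al.\ \cite{maillard} found that the neglected correlations contribute at leading order.

Here we prove the mean-field theory for tensors \emph{over the whole range of ranks}, from one to any constant multiple of $N^{p-1}$. We take the form of the recursion from the works above. To our knowledge, ours is the first proof of it at unbounded rank. The consequences are as follows.
\begin{enumerate}
\item The equations of \cite{kg} remain exact up to rank $o(N^{p-1})$. At extensive rank, the unresolved part of the other components is added to the noise variance (Theorems \ref{thm:se} and \ref{thm:bayes}).
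\item The easy regime found in \cite{kg} persists up to extensive rank, even with arbitrarily weak side information and with none on one mode (Corollary \ref{cor:easy}).
\item Under a continuity condition on the recursion, message passing is asymptotically as accurate as any estimator, efficient or not (Theorem \ref{thm:opt}). We verify this condition in an explicit Gaussian regime (Corollary \ref{cor:opt}).
\end{enumerate}

In the language of statistical mechanics, we show that loops in the factor graph do not affect the cavity equations. The usual reason for this is that the couplings are independent. That reason is unavailable here: at extensive rank, order $N^{2p-1}$ couplings are built from order $N^p$ random variables. We expand the messages in diagrams and count their labelings, following proofs of universality for matrix AMP \cite{blm,wzf,lwf}. The new step is Lemma \ref{lem:loops}, which shows that only trees survive as soon as the tensor has three modes. It has a counterpart in random matrix theory, where matrices acting on overlapping tensor factors are asymptotically free, while those acting on disjoint factors commute \cite{cc}.

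\section{Extensive-rank decomposition using message passing}

We define the model and the algorithm, and then state the mean-field theory. All proofs are in the appendices.

\subsection{Tensor decomposition at growing rank}

Fix $p\ge3$. Mode $\alpha$ has dimension $N_\alpha$. We put $N=(\prod_\alpha N_\alpha)^{1/p}$ and assume $N_\alpha/N\to n_\alpha\in(0,\infty)$. Each entry $a=(a_1,\dots,a_p)$ is observed independently with probability $\pi=\pi_N\in(0,1]$, and $\chi_a\in\{0,1\}$ indicates whether it is. The rank is $r=kR$, and the components form $R=R_N\ge1$ blocks of a fixed size $k$. The scaling assumption is
\begin{equation}\label{eq:scaling}
L:=\pi N^{p-1}\to\infty,\qquad R/L\to\kappa\in[0,\infty).
\end{equation}
The main case is $\pi=1$ and $k=1$, where $r/N^{p-1}\to\kappa$.

A \emph{variable} is a triple $v=(\alpha,i,\rho)$ with $i\le N_\alpha$ and $\rho\le R$. Its value $x_v\in\R^k$ collects the $i$th coordinates of the mode-$\alpha$ factors in block $\rho$. We assume $x_v=\sigma_v\xi_v$, where $\sigma_v$ is a uniform sign and $\xi_v$ comes with side information $s_v$. The pair $(\xi_v,s_v)$ has a fixed law $P_\alpha$, with $\E e^{c|\xi|}<\infty$ for some $c>0$.

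A \emph{term} is a pair $(a,\rho)$. Its variables are $\partial(a,\rho)=\{(\alpha,a_\alpha,\rho):\alpha\le p\}$. Writing $\odot$ for the entrywise product, the signal and the measurements are
\begin{equation}\label{eq:model}
w_a=\frac1{\sqrt L}\sum_{\rho=1}^R\one^T\!\!\bigodot_{v\in\partial(a,\rho)}\!\!x_v,
\qquad Y_a=w_a+\sqrt\Delta\,\epsilon_a .
\end{equation}
Here $\Delta\ge0$ is fixed and the $\epsilon_a$ are standard Gaussian. The signs, the pairs $(\xi_v,s_v)$, the mask and the noise are all independent. The observer knows $\sigma$, $s$, $\chi$, and the $Y_a$ with $\chi_a=1$. Two special cases explain the role of the signs.

\paragraph{The model of \cite{kg}.} Take $R=1$, $\pi=1$ and $s$ trivial. Multiplying $Y_a$ by the known sign $\prod_{v\in\partial(a,1)}\sigma_v$ removes the signs and preserves the law of the noise. What remains is the rank-$k$ model of \cite{kg}, with priors $P_\alpha$ of arbitrary means.

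\paragraph{Symmetric priors with an initial guess.} Take $k=1$, and let each $x_v$ come with a guess $g_v$ such that $(x_v,g_v)$ and $(-x_v,-g_v)$ have the same law. An example is a centered Gaussian factor seen through Gaussian noise. No signs need to be supplied. The algorithm draws them itself, and $(\xi_v,s_v)=(\sigma_vx_v,\sigma_vg_v)$ is independent of $\sigma_v$.

\medskip
Some information of this kind is needed for the error of a labeled component to be meaningful, since otherwise the posterior is invariant under permutations of the components.

\subsection{Message passing on the factor graph}

Define the known couplings and the unknown values of the terms by
\[
F_{a\rho}=L^{-1/2}\prod_{v\in\partial(a,\rho)}\sigma_v,\qquad
\omega_{a\rho}=\one^T\bigodot_{v\in\partial(a,\rho)}\xi_v ,
\]
so that $w_a=\sum_\rho F_{a\rho}\omega_{a\rho}$. For $v=(\alpha,i,\rho)$ we write $b\ni v$ if $b_\alpha=i$.

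Call a function of $(\xi,s,u)$ \emph{admissible} if it is a polynomial in $u\in\R^k$ whose coefficients are functions of $(\xi,s)$ with all moments finite. Fix admissible denoisers $f^t_\alpha(u,s)\in\R^k$ that do not depend on $N$. Starting from $u^0=0$, iterate
\begin{align}
\hat\xi^t_{v\to a}&=f^t_\alpha(u^t_{v\to a},s_v),\qquad
\hat\omega^t_{a\rho}=\one^T\bigodot_{v\in\partial(a,\rho)}\hat\xi^t_{v\to a},\label{eq:alg1}\\
u^{t+1}_{v\to a}&=\sum_{b\ni v,\ b\ne a}\chi_bF_{b\rho}
\Big(Y_b-\sum_{\rho'\ne\rho}F_{b\rho'}\hat\omega^t_{b\rho'}\Big)
\bigodot_{v'\in\partial(b,\rho)\setminus v}\hat\xi^t_{v'\to b}.\label{eq:alg2}
\end{align}
Let $u_v^{t+1}$ be the same sum without the restriction $b\ne a$. The estimate of $x_v$ is $\hat x^t_v=\sigma_vf^t_\alpha(u^t_v,s_v)$.

The inner sum in \eqref{eq:alg2} cancels the interference of the other blocks, and is absent when $R=1$. Leaving out the recipient of each message plays the role of the Onsager correction. Every restricted sum is a full sum minus one summand. An iteration therefore takes $O(r\sum_a\chi_a)$ operations and denoiser calls, the same order as evaluating a rank-$r$ tensor directly on the observed entries.

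\subsection{Dynamic mean-field theory}

Let $(\xi,s)\sim P_\alpha$, let $z\sim\mathcal N(0,I_k)$ be independent of it, and put $q_\alpha=\E\xi\xi^T$. Starting from $A^0_\alpha=\Sigma^0_\alpha=0$, define $U^t_\alpha=A^t_\alpha\xi+(\Sigma^t_\alpha)^{1/2}z$ and
\begin{gather}
M^t_\alpha=\E\big[f^t_\alpha(U^t_\alpha,s)\,\xi^T\big],\qquad
C^t_\alpha=\E\big[f^t_\alpha(U^t_\alpha,s)f^t_\alpha(U^t_\alpha,s)^T\big],\notag\\
e^t=\one^T\Big(\bigodot_\beta q_\beta-2\bigodot_\beta M^t_\beta+\bigodot_\beta C^t_\beta\Big)\one,\label{eq:se}\\
A^{t+1}_\alpha=\frac1{n_\alpha}\bigodot_{\beta\ne\alpha}M^t_\beta,\qquad
\Sigma^{t+1}_\alpha=\frac{\Delta+\kappa e^t}{n_\alpha}\bigodot_{\beta\ne\alpha}C^t_\beta .\notag
\end{gather}

\begin{theorem}[State evolution up to extensive rank]\label{thm:se}
Assume \eqref{eq:scaling}. For every fixed $t$, mode $\alpha$, block $\rho$ and admissible $\psi$,
\begin{equation}\label{eq:main}
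\frac1{N_\alpha}\sum_{i=1}^{N_\alpha}\psi\big(\xi_{(\alpha,i,\rho)},s_{(\alpha,i,\rho)},u^t_{(\alpha,i,\rho)}\big)
\longrightarrow\E\,\psi(\xi,s,U^t_\alpha)
\end{equation}
in mean square. Moreover, the residuals $D^t_a=w_a-\sum_\rho F_{a\rho}\hat\omega^t_{a\rho}$ satisfy
\begin{equation}\label{eq:resid}
\frac1{RN}\,\E\sum_a\chi_a(D^t_a)^2\to e^t,\qquad
\frac1{RN}\,\E\sum_a\chi_aD^t_a\epsilon_a\to0 .
\end{equation}
\end{theorem}

The denoisers need not match the priors. When they are posterior means, the recursion closes on one order parameter per mode. For a positive semidefinite matrix $\gamma$, let
\[
\Phi_\alpha(\gamma)=\E[\bar\xi\bar\xi^T],\qquad \bar\xi=\E[\xi\mid s,\ \gamma\xi+\gamma^{1/2}z].
\]
Put $e(m)=\one^T(\bigodot_\beta q_\beta-\bigodot_\beta m_\beta)\one$, and define
\begin{equation}\label{eq:bayes}
m^0_\alpha=\Phi_\alpha(0),\qquad
m^{t+1}_\alpha=\Phi_\alpha\big(\gamma_\alpha(m^t)\big),\qquad
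\gamma_\alpha(m)=\frac{\bigodot_{\beta\ne\alpha}m_\beta}{n_\alpha\,[\Delta+\kappa\,e(m)]}.
\end{equation}

\begin{theorem}[Bayesian recursion]\label{thm:bayes}
Fix $t$ and $\eta>0$, and suppose that the denominators in the first $t$ steps of \eqref{eq:bayes} are positive, as they are when $\Delta>0$. There are admissible denoisers for which all $M^t_\alpha$ and $C^t_\alpha$ are within $\eta$ of $m^t_\alpha$, and
\[
\Big|\lim_{N\to\infty}\E|\hat x^t_v-x_v|^2-\operatorname{tr}(q_\alpha-m^t_\alpha)\Big|\le\eta
\]
for every mode $\alpha$ and every variable $v$ of that mode.
\end{theorem}

At $\kappa=0$, eq.~\eqref{eq:bayes} is the mean-field equation of \cite{kg}, now valid for $o(L)$ blocks in place of one. The shape enters through $1/n_\alpha=\prod_{\beta\ne\alpha}n_\beta$, in agreement with \cite{cheng}; this factor is written as $n_\alpha$ in \cite{kg}. At $\kappa>0$ the effective noise is $\Delta+\kappa e(m^t)$, and it falls as the estimates improve.

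\section{Phase transitions in extensive-rank tensor decomposition}\label{sec:phase}

From here to the end of the main text we take $k=1$, so the order parameters are scalars. We assume $\Delta+\kappa>0$, and $m^0_\alpha<q_\alpha$ for all $\alpha$, meaning that the side information does not determine the factors. A Gaussian observation has a positive likelihood, so $\Phi_\alpha(\gamma)<q_\alpha$ for finite $\gamma$, and all denominators in \eqref{eq:bayes} are positive.

Both $\Phi_\alpha$ and $\gamma_\alpha$ are continuous and nondecreasing. Hence $m^t$ increases to a limit $m^*$, which is the least fixed point whenever $\Delta+\kappa e(m^*)>0$. By Theorem \ref{thm:bayes}, the error $q_\alpha-m^*_\alpha$ is reached to any fixed accuracy in a number of iterations that does not depend on $N$.

Kadmon and Ganguli found an easy regime when at most one prior has zero mean. In their setting $m^0_\alpha$ is the squared mean, and their criterion extends to extensive rank.

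\begin{corollary}\label{cor:easy}
Suppose $m^0_\alpha>0$ for all modes but at most one. There are constants $c,C>0$, depending only on the priors and the shape, such that $\Delta+\kappa\le c$ implies $\sum_\alpha(q_\alpha-m^*_\alpha)\le C\Delta$. If two modes have $m^0_\alpha=0$, then $m^*=m^0$.
\end{corollary}

\subsection{Solution with Gaussian priors}\label{sec:gauss}

Let $q_\alpha=1$, and suppose that given $s$ the variable $\xi$ is Gaussian with constant variance $1-m^0_\alpha\in(0,1)$. This covers Gaussian priors with nonzero mean. It also covers standard Gaussian factors with a jointly Gaussian guess of correlation $\sqrt{m^0_\alpha}$. The posterior mean is affine in $u$, hence admissible, so the algorithm follows \eqref{eq:bayes} with no approximation.

For $y>0$, define $m_\alpha(y)\in(m^0_\alpha,1)$, $\Pi(y)$ and $K(y)$ by
\begin{equation}\label{eq:param}
\frac{m_\alpha(m_\alpha-m^0_\alpha)}{(1-m_\alpha)(1-m^0_\alpha)}=\frac y{n_\alpha},\qquad
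\Pi=\prod_\alpha m_\alpha,\qquad K=\frac{\Pi}{y(1-\Pi)} .
\end{equation}

\begin{proposition}\label{prop:gauss}
The fixed points of \eqref{eq:bayes} with $\prod_\alpha m_\alpha<1$ are the vectors $m(y)$ for which
\begin{equation}\label{eq:scalar}
\Delta=(1-\Pi(y))\,(K(y)-\kappa).
\end{equation}
The limit $m^*$ corresponds to the smallest solution, and equals $(1,\dots,1)$ if there is none. We have $K(0+)=\infty$ and $K(\infty)=1/\sum_\alpha n_\alpha$. If
\begin{equation}\label{eq:cond}
m^0_\alpha>\Big(\frac{p-2}{p-1}\Big)^2\quad\text{for all }\alpha,
\end{equation}
then $K$ is strictly decreasing, and the fixed point is unique for all $\Delta>0$ and $\kappa\ge0$.
\end{proposition}

\subsection{Non-cubic tensors}

The rank now drives a transition of its own. At $\Delta=0$, the limiting error of the algorithm is zero for $\kappa<\kappa_{alg}$ and positive for $\kappa>\kappa_{alg}$, where
\[
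0<\kappa_{alg}=\inf_yK(y)\le\frac1{\sum_\alpha n_\alpha}\le\frac1p .
\]
The quantity $\kappa\sum_\alpha n_\alpha$ is the ratio of unknowns to observations. Under \eqref{eq:cond}, which does not involve the shape, the transition occurs exactly when this ratio is one. Cubic tensors then tolerate the highest rank.

With weaker side information the transition can come earlier. For cubic tensors of order three with a common value $m^0$, we find
\begin{equation}\label{eq:cubic}
\kappa_{alg}=\tfrac13\quad\Longleftrightarrow\quad m^0\ge1-\tfrac{\sqrt3}2\approx0.134 .
\end{equation}

\section{Message passing compared to the Bayes estimator}

We now ask whether any method can do better. Let $\MMSE_\alpha$ be the mean square error of the posterior mean of a mode-$\alpha$ variable, given everything that is observed.

We embed the problem in a family with two parameters. The noise variance is $1/\lambda$, and the side information is supplemented by $\sqrt h\,\xi_v+z_v$, with independent standard Gaussians $z_v$. The corresponding recursion is
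\begin{equation}\label{eq:family}
m_\alpha\mapsto\Phi_\alpha(h+\gamma_\alpha),\qquad
\gamma_\alpha=\frac{\lambda\prod_{\beta\ne\alpha}m_\beta}{n_\alpha[1+\lambda\kappa e(m)]} .
\end{equation}
Let $m^*(\lambda,h)$ be its least fixed point.

\begin{theorem}[Optimality]\label{thm:opt}
Let $\Delta>0$. Suppose that $m^*(\lambda,h)$ is continuous along the path
\[
\{(\lambda,0):0\le\lambda\le1/\Delta\}\ \cup\ \{(1/\Delta,h):h\ge0\},
\]
as it is if the fixed point is unique at each point of the path. Then $\MMSE_\alpha\to q_\alpha-m^*_\alpha$ for every mode. Thus message passing attains the minimum mean square error to any fixed accuracy.
\end{theorem}

The proof combines Theorem \ref{thm:se} with an area argument, as used in coding theory \cite{mmu} and for rank-one matrices \cite{dm}.

\begin{corollary}\label{cor:opt}
Consider the Gaussian model of Section \ref{sec:gauss} under condition \eqref{eq:cond}. For every shape, every $\kappa\ge0$ and every $\Delta>0$, we have $\MMSE_\alpha\to1-m_\alpha(y)$, where $y$ is the unique solution of \eqref{eq:scalar}. Message passing attains this error as $t\to\infty$. The limiting error tends to zero as $\Delta\downarrow0$ if and only if $\kappa\sum_\alpha n_\alpha\le1$.
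\end{corollary}

For order-three tensors, an initial guess with correlation above $1/2$ therefore leaves no hard regime at any rank $O(N^2)$ and any positive noise level.

\section{Summary}

The mean-field theory of tensor decomposition holds up to the largest order of rank that parameter counting allows, once an interference term is added to the noise. In an explicit regime it gives the exact Bayes error, together with an efficient algorithm that attains it.

Our results have limits. The side information must be independent of the measurement noise, so they do not cover a spectral or random start. The number of iterations is fixed as $N\to\infty$. The denoisers are polynomials, which are exact for Gaussian priors and approximate the Bayesian ones otherwise. Finally, where the recursion jumps we determine the error of the algorithm, but we do not prove that other efficient algorithms fail.

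\appendix
\section*{Appendix}

Appendix \ref{app:loops} shows that the messages have asymptotically the same moments on the factor graph as on a tree. Appendix \ref{app:se} computes these moments on the tree. Appendices \ref{app:priors} and \ref{app:opt} treat the fixed points and optimality. Constants $C$ do not depend on $N$, and $N$ is large enough that $L\ge1$.

\section{Message passing on the factor graph and on its cover}\label{app:loops}

\subsection{The covering tree}

Let $\mathcal G$ be the graph whose nodes are the variables, the terms and all entries, observed or not. The term $(b,\rho)$ is joined to the entry $b$ and to the $p$ variables in $\partial(b,\rho)$. Variables carry the data $(\xi,s,\sigma)$, and entries carry $(\chi,\epsilon)$.

Let $\mathcal T_v$ be the universal cover of $\mathcal G$ rooted at $v$, that is, the tree of non-backtracking walks from $v$. Give each of its nodes an independent copy of the data of its image. The covering map is a bijection on each neighborhood, so the definitions of $F$, $Y$ and the messages make sense on $\mathcal T_v$.

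We use either one root or two distinct roots with the same mode and block. Two roots get two independent trees. The block of the roots is denoted $\rho_0$.

\subsection{Diagrams}

A \emph{diagram} is built from one or two root \emph{slots} by attaching finitely many \emph{links}, one at a time. Each slot has a mode, and carries a real function of $(\xi,s)$ with all moments finite. A link is attached to an existing slot, of mode $\alpha$ say, and creates one new slot for each mode $\beta\ne\alpha$. It has one of three types: \emph{own}, \emph{noise} or \emph{foreign}. A foreign link creates $p$ further slots, one for each mode.

A \emph{labeling} $\ell$ assigns the roots to the root slots and continues as follows. For a link attached to a slot labeled $v=(\alpha,i,\rho)$, it chooses an entry $b\ni v$ and labels the $p-1$ new slots by $\partial(b,\rho)\setminus v$. For a foreign link it also chooses a block $\rho'\ne\rho$, and labels the further slots by $\partial(b,\rho')$. The weight of the link is
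\[
\chi_bF_{b\rho}F_{b\rho}\ \text{ (own)},\qquad
\chi_bF_{b\rho}\epsilon_b\ \text{ (noise)},\qquad
\chi_bF_{b\rho}F_{b\rho'}\ \text{ (foreign)}.
\]
Let $W(\ell)$ be the product of all link weights and of all slot functions, evaluated at their labels. Every choice in a labeling is the choice of a neighbor in $\mathcal G$, so $\ell$ lifts uniquely to the covering trees. Let $\widetilde W(\ell)$ be the same product for the lift.

Put $d^t_{b\rho}=\omega_{b\rho}-\hat\omega^t_{b\rho}$. The bracket in \eqref{eq:alg2} equals
\begin{equation}\label{eq:split}
F_{b\rho}\omega_{b\rho}+\sqrt\Delta\,\epsilon_b+\sum_{\rho'\ne\rho}F_{b\rho'}d^t_{b\rho'} ,
\end{equation}
and its three parts produce the three types of link. Multiplying two diagram sums at the same variable glues the diagrams at their roots. Expanding in coordinates and using induction on $t$, we find that $\psi(\xi_v,s_v,u^t_v)$ is a finite linear combination of sums $\sum_{\ell\in\Lambda}W(\ell)$. So is a product of two such expressions.

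The diagrams and coefficients in this expansion do not depend on $N$. Each set $\Lambda$ is defined by requiring certain pairs of links that meet at a slot to choose different entries. Such a condition holds for $\ell$ exactly when it holds for its lift. The same expansion is therefore valid on the covering trees, with $\widetilde W$ in place of $W$.

\subsection{Loops do not contribute}

\begin{lemma}\label{lem:loops}
Let $p\ge3$ and $R=O(L)$. For every diagram,
\[
\sum_\ell\big|\E W(\ell)-\E\widetilde W(\ell)\big|\le C\Big(\frac1N+\frac1L\Big).
\]
\end{lemma}

\begin{proof}
Let $E$ be the set of links. If $E$ is empty the two expectations agree, so assume it is not.

\emph{Step 1: power counting.} Call $\ell$ \emph{even} if each variable belongs to an even number of the factors $F$ in $W(\ell)$, counted with multiplicity, and each entry is chosen by an even number of noise links. If $\ell$ is not even, then $\E W(\ell)=0$ by the symmetry of $\sigma$ and $\epsilon$. Also $\E\widetilde W(\ell)=0$, because a node with an odd count has a lift with an odd count.

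Let $\ell$ be even, with $2j$ noise links. An \emph{index} is a pair $(\alpha,i)$, so each entry has $p$ indices. Define
\begin{itemize}
\item $B$, the number of distinct entries chosen;
\item $V$, the number of distinct indices of these entries, other than those of the roots;
\item $T$, the number of distinct blocks that occur, other than $\rho_0$.
\end{itemize}
The couplings contribute $L^{j-|E|}$ in absolute value. The mask contributes $\pi^B$ on $\mathcal G$, and at most $\pi^B$ on the cover. H\"older's inequality bounds the remaining factors. Hence both expectations are at most $C\pi^BL^{j-|E|}$ in absolute value.

Group the labelings by their \emph{pattern}, which records all equalities among the indices and among the blocks, including those of the roots. There are boundedly many patterns, and each has at most $CN^VR^T\le C'N^VL^T$ labelings. An even pattern therefore contributes at most a constant times
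\begin{equation}\label{eq:count}
N^V\pi^BL^{-g},\qquad g:=|E|-j-T .
\end{equation}

\emph{Step 2: the cycle space.} Define a multigraph $\Gamma$ with edge set $E$. Pair up the noise links so that paired links have the same entry. The vertices of $\Gamma$ are the $T+1$ blocks and one extra vertex for each of the $j$ pairs. An own link is a loop at $\rho$. A foreign link joins $\rho$ to $\rho'$. A noise link joins $\rho$ to the vertex of its pair.

By the order of construction, every vertex is connected to $\rho_0$. Let $\mathcal C\subseteq\mathbb F_2^E$ be the cycle space of $\Gamma$, consisting of the edge sets with all degrees even, where a loop counts twice. Then
\[
\dim\mathcal C=|E|-(T+1+j)+1=g .
\]

Let $\mathcal U_\alpha$ be the space of functions $E\to\mathbb F_2$ that depend only on the mode-$\alpha$ index of the entry of a link. Its dimension $V_\alpha$ is the number of such indices that occur. Consider the set of links whose entry has index $(\alpha,i)$. Its degree at the block $\rho$ is the number of factors $F$ containing the variable $(\alpha,i,\rho)$, which is even. Its degree at a pair vertex is $0$ or $2$. Hence
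\[
\mathcal U_\alpha\subseteq\mathcal C\quad\text{for all }\alpha .
\]

Let $\mathcal H$ be the bipartite graph that joins each chosen entry to its $p$ indices, and let $c$ be its number of connected components. A function lies in every $\mathcal U_\alpha$ exactly when it depends only on the component of the entry, so $\dim\bigcap_\alpha\mathcal U_\alpha=c$. Each link shares an index with a root or with an earlier link. Thus each component contains a root index, and
\begin{equation}\label{eq:roots}
V\le\sum_\alpha V_\alpha-c ,
\end{equation}
with equality only if no component contains two root indices.

The natural linear map
\begin{equation}\label{eq:map}
\mathcal C\longrightarrow\bigoplus_\alpha\mathcal C/\mathcal U_\alpha
\end{equation}
has kernel $\bigcap_\alpha\mathcal U_\alpha$. So $g-c\le\sum_\alpha(g-V_\alpha)$, that is,
\begin{equation}\label{eq:dimg}
\sum_\alpha V_\alpha-c\le(p-1)g ,
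\end{equation}
with equality only if \eqref{eq:map} is onto. Also, $\mathcal H$ has $pB$ edges and $B+\sum_\alpha V_\alpha$ vertices. Therefore
\begin{equation}\label{eq:dimB}
\sum_\alpha V_\alpha-c\le(p-1)B ,
\end{equation}
with equality only if $\mathcal H$ is a forest.

Recall that $L=\pi N^{p-1}$. If $B<g$, then \eqref{eq:roots} and \eqref{eq:dimB} bound \eqref{eq:count} by $L^{B-g}\le1/L$. If $B\ge g$ and $V<(p-1)g$, then \eqref{eq:count} is at most $N^{(p-1)g-1}\pi^gL^{-g}=1/N$. The only remaining case is
\[
B\ge g,\qquad V=(p-1)g .
\]
In this case \eqref{eq:roots} and \eqref{eq:dimg} are equalities. We show that $\E W(\ell)=\E\widetilde W(\ell)$.

\emph{Step 3: the third mode.} Put $\mathcal W_\alpha=\bigcap_{\beta\ne\alpha}\mathcal U_\beta$, and let $\phi\in\mathcal C$. Since \eqref{eq:map} is onto, for each $\alpha$ there is $\phi_\alpha\in\mathcal W_\alpha$ with $\phi-\phi_\alpha\in\mathcal U_\alpha$. Then $\phi-\sum_\alpha\phi_\alpha$ lies in every $\mathcal U_\beta$, and hence in $\mathcal W_1$. This proves
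\[
\mathcal C=\mathcal W_1+\dots+\mathcal W_p .
\]
Take any two modes $\alpha,\beta$, possibly equal. Because $p\ge3$, there is a mode $\delta$ different from both. Then $\mathcal W_\alpha$ and $\mathcal W_\beta$ both lie in $\mathcal U_\delta$, which is closed under pointwise products and is contained in $\mathcal C$. By bilinearity, \emph{$\mathcal C$ is closed under pointwise products}.

Let $E_b$ be the set of links that choose the entry $b$. Its indicator is a product of $p$ functions, one from each $\mathcal U_\alpha$, so it lies in $\mathcal C$. These $B$ indicators have disjoint nonempty supports, and $B\ge g$. Hence $B=g$, and they form a basis of $\mathcal C$.

This has two consequences. First, \eqref{eq:dimB} is an equality, so $\mathcal H$ is a forest. Second, each $E_b$ is a single cycle of $\Gamma$, possibly a loop or a double edge. Indeed, $E_b$ is nonempty with even degrees, so it contains a cycle. That cycle lies in $\mathcal C$, so it is a union of sets $E_{b'}$, and must equal $E_b$.

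\emph{Step 4: the labeling traces a forest.} Let $\mathcal J$ be the bipartite graph on the chosen entries and the occurring blocks, with one edge for each distinct term $(b,\rho)$ in $W(\ell)$. It is connected. The cycle $E_b$ has $|E_b|$ vertices, and each pair vertex lies on exactly one of these cycles. So $\mathcal J$ has $|E|-j=B+T$ edges. It has $B+T+1$ vertices, and is therefore a tree.

Let $\mathcal G_\ell\subseteq\mathcal G$ consist of the roots and the terms in $W(\ell)$, together with all edges at these terms and their endpoints. Map $\mathcal G_\ell$ to $\mathcal J$ by sending variables and terms to their block, and entries to themselves. The term--entry edges map bijectively to the edges of $\mathcal J$, and all other edges are contracted.

A cycle in $\mathcal G_\ell$ through a term--entry edge would give a closed walk in the tree $\mathcal J$ that uses some edge exactly once, which is impossible. Any other cycle would consist of variables and terms of a single block. Forgetting the block would turn it into a cycle in $\mathcal H$, which is also impossible. So $\mathcal G_\ell$ is a forest. A path between two roots would put their indices in one component of $\mathcal H$, contradicting equality in \eqref{eq:roots}.

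Thus each tree of $\mathcal G_\ell$ contains exactly one root. All walks in $\mathcal G_\ell$ from that root to a given node lift to walks with the same endpoint. The lift of $\ell$ therefore occupies an isomorphic copy of $\mathcal G_\ell$. Distinct nodes carry independent data in both models, so $W(\ell)$ and $\widetilde W(\ell)$ have the same law.
\end{proof}

Step 3 fails for matrices. For $p=2$, take four foreign links between two blocks, with entries $(i,l)$, $(i,l')$, $(i',l')$ and $(i',l)$. This pattern is even and has $V=g=3$ and $B=4$. Its weight \eqref{eq:count} is $\pi$, which does not vanish for a fully observed matrix.

\section{Dynamic mean-field theory (state evolution)}\label{app:se}

\subsection{Proof of Theorem \ref{thm:se}}

We first work on the covering tree. There the couplings $F_{b\rho}$ are independent and uniform on $\pm L^{-1/2}$. To see this, take any finite nonempty set of terms. A child variable of a term farthest from the root is adjacent to no other term of the set, so the product of the couplings has mean zero. The messages depend on the signs only through the couplings. Messages coming from disjoint branches are therefore independent.

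We claim that on the tree, for every admissible $\psi$,
\begin{equation}\label{eq:tree}
\E\,\psi(\xi_v,s_v,u^t_{v\to a})\to\E\,\psi(\xi,s,U^t_\alpha),
\end{equation}
and likewise with $u^t_v$ in place of $u^t_{v\to a}$. The left side depends on $v$ and $a$ only through the mode. The claim is trivial at $t=0$. Assume it at time $t$.

By \eqref{eq:split}, $u^{t+1}_{v\to a}=S\xi_v+G$, where
\[
S=\frac1L\sum_b\chi_b\,\hat\Xi_b\Xi_b^T,\qquad
G=\sum_b\chi_bF_{b\rho}Z_b\,\hat\Xi_b,\qquad
Z_b=\sqrt\Delta\,\epsilon_b+\sum_{\rho'\ne\rho}F_{b\rho'}d^t_{b\rho'} .
\]
Here $\Xi_b$ and $\hat\Xi_b$ are the entrywise products of $\xi_{v'}$ and of $\hat\xi^t_{v'\to b}$ over $v'\in\partial(b,\rho)\setminus v$. The summands for different $b$ are i.i.d.\ and independent of $(\xi_v,s_v)$. For each $b$, the quantities $\chi_b$, $F_{b\rho}$, $Z_b$ and $(\Xi_b,\hat\Xi_b)$ are independent. There are $N^p/N_\alpha-1$ summands, or one more for $u_v^{t+1}$. In both cases $L^{-1}\sum_b\E\chi_b\to1/n_\alpha$.

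By the induction hypothesis and the independence of branches, $\Xi_b$, $\hat\Xi_b$ and $d^t_{b\rho'}$ have bounded moments of every order, and
\[
\E\,\hat\Xi_b\Xi_b^T\to\bigodot_{\beta\ne\alpha}M^t_\beta,\qquad
\E\,\hat\Xi_b\hat\Xi_b^T\to\bigodot_{\beta\ne\alpha}C^t_\beta,\qquad
\E(d^t_{b\rho'})^2\to e^t .
\]
A cumulant of order $l$ of a sum of independent variables is bounded by a constant times the sum of their $l$th absolute moments. We apply this three times.
\begin{itemize}
\item $Z_b$ is centered, and its cumulants of order $l\ge2$ are $O(1+RL^{-l/2})=O(1)$. Its moments are thus bounded, and $\E Z_b^2=\Delta+\frac{R-1}L\E(d^t_{b\rho'})^2\to\Delta+\kappa e^t$.
\item The cumulants of $S$ of order $l\ge2$ are $O(L^{1-l})$, and $\E S\to A^{t+1}_\alpha$. So all moments of $S-A^{t+1}_\alpha$ tend to zero.
\item $G$ is centered, its covariance tends to $\Sigma^{t+1}_\alpha$, and its cumulants of order $l\ge3$ are $O(L^{1-l/2})$. So its moments tend to those of $\mathcal N(0,\Sigma^{t+1}_\alpha)$.
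\end{itemize}
Since $(S,G)$ is independent of $(\xi_v,s_v)$ and $\psi$ is a polynomial in $u$, this proves \eqref{eq:tree} at time $t+1$.

Now return to $\mathcal G$. Write $\psi_i$ for the $i$th summand in \eqref{eq:main}, and $\bar\psi$ for the claimed limit. Lemma \ref{lem:loops} with one root gives $\E\psi_i\to\bar\psi$ and $\E\psi_i^2=O(1)$. With two roots, whose trees are independent, it gives $\E\psi_i\psi_{i'}\to\bar\psi^2$ for $i\ne i'$. By exchangeability these expectations do not depend on $i$, $i'$ or $\rho$. This proves \eqref{eq:main}.

For \eqref{eq:resid}, use $D^t_a=\sum_\rho F_{a\rho}d^t_{a\rho}$ to write
\[
\sum_a\chi_a(D^t_a)^2=\sum_{v=(1,i,\rho)}\ \sum_{a\ni v}\chi_aF_{a\rho}d^t_{a\rho}
\Big(F_{a\rho}d^t_{a\rho}+\sum_{\rho'\ne\rho}F_{a\rho'}d^t_{a\rho'}\Big).
\]
For each $v$, the inner sum expands in diagrams rooted at $v$, with restrictions of the same kind as before. By Lemma \ref{lem:loops}, its mean can be computed on $\mathcal T_v$ up to $o(1)$. On the tree, the couplings at $a$ are independent of all the $d^t_{a\rho'}$. The foreign part therefore has mean zero, and the mean of the own part tends to $e^t/n_1$. Summing over the $RN_1$ variables $v$ gives the first limit. For the second, replace the bracket by $\epsilon_a$. The mean on the tree is then zero. \qed

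\subsection{Proof of Theorem \ref{thm:bayes}}

We approximate the posterior means by polynomials, as in \cite{mw}. Let $U=A\xi+\Sigma^{1/2}z$. Admissible functions of $(U,s)$ are dense among the square-integrable ones. Indeed, suppose $\phi(U,s)$ is orthogonal to all of them, and let $\mathcal S$ be a measurable set. The signed measure $\E[\phi\,1_{s\in\mathcal S}\,1_{U\in\cdot}]$ has an exponential moment by Cauchy--Schwarz, and all its moments vanish. It is therefore zero. As $\mathcal S$ is arbitrary, $\phi=0$.

We show by induction that $M^t_\alpha$ and $C^t_\alpha$ can be made arbitrarily close to $m^t_\alpha$. At $t=0$, take $f^0_\alpha=\E[\xi\mid s]$.

For the step, put $\tau=\Delta+\kappa e(m^t)>0$ and $\gamma=\gamma_\alpha(m^t)$. If $M^t=C^t=m^t$ held exactly, then \eqref{eq:se} would give $U^{t+1}_\alpha=\tau(\gamma\xi+\gamma^{1/2}z)$. The posterior mean $\bar\xi$ for this channel satisfies $\E\bar\xi\xi^T=\E\bar\xi\bar\xi^T=m^{t+1}_\alpha$. Choose an admissible $f^{t+1}_\alpha$ close to it in mean square. With this function fixed, $M^{t+1}_\alpha$ and $C^{t+1}_\alpha$ are polynomials in $(A^{t+1}_\alpha,\Sigma^{t+1}_\alpha)$, and hence continuous in $(M^t,C^t)$. By the induction hypothesis we can then choose the earlier denoisers accurately enough.

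Finally, Theorem \ref{thm:se} and exchangeability give $\E|\hat x^t_v-x_v|^2\to\operatorname{tr}(q_\alpha-2M^t_\alpha+C^t_\alpha)$. \qed

\section{Solutions of the mean-field equations}\label{app:priors}

\subsection{General priors: proof of Corollary \ref{cor:easy}}

Estimating $\xi$ by $(\gamma\xi+\sqrt\gamma z)/\gamma$ shows that
\begin{equation}\label{eq:lin}
q_\alpha-\Phi_\alpha(\gamma)\le1/\gamma .
\end{equation}
Suppose $m^0_\alpha>0$ for $\alpha<p$. If $\Delta+\kappa$ is small enough, then $\gamma_p(m^0)\ge2/q_p$, so $m^1_p\ge q_p/2$. For $t\ge1$, all $m^t_\alpha$ are then bounded below by a positive constant that depends only on the priors.

Put $\varepsilon_t=\sum_\alpha(q_\alpha-m^t_\alpha)$. Since $e(m^t)\le C\varepsilon_t$, eq.~\eqref{eq:lin} gives $\varepsilon_{t+1}\le C'(\Delta+\kappa\varepsilon_t)$ for $t\ge1$. If $C'\kappa\le1/2$, then $\lim_t\varepsilon_t\le2C'\Delta$. If instead two of the $m^0_\alpha$ vanish, then every $\gamma_\alpha(m^0)$ is zero, and $m^0$ is a fixed point. \qed

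\subsection{Gaussian priors: proof of Proposition \ref{prop:gauss}}

For Gaussian priors,
\[
\frac1{1-\Phi_\alpha(\gamma)}=\frac1{1-m^0_\alpha}+\gamma .
\]
With $y=\Pi/[\Delta+\kappa(1-\Pi)]$ we have $\gamma_\alpha=y/(n_\alpha m_\alpha)$. The fixed-point equations become the first equation of \eqref{eq:param}, and the definition of $y$ becomes \eqref{eq:scalar}.

The left side of that first equation increases from $0$ to $\infty$ on $(m^0_\alpha,1)$, so each $m_\alpha(y)$ is well defined and increasing. The iterates stay below every fixed point, and their limit is a fixed point unless it is $(1,\dots,1)$. This gives the description of $m^*$.

As $y\to0$, we have $\Pi\to\prod_\alpha m^0_\alpha\in(0,1)$, so $K\to\infty$. As $y\to\infty$, we have $y(1-m_\alpha)\to n_\alpha$, so $K\to1/\sum_\alpha n_\alpha$.

For monotonicity, put $\nu_\alpha=1-m^0_\alpha$ and $\varepsilon_\alpha=1-m_\alpha\in(0,\nu_\alpha)$. Differentiating \eqref{eq:param} gives
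\[
\frac{d\log m_\alpha}{d\log y}=\varepsilon_\alpha-\varepsilon_\alpha^2\,\frac{1-\varepsilon_\alpha}{\nu_\alpha-\varepsilon_\alpha^2},\qquad
\frac{d\log K}{d\log y}=\frac1{1-\Pi}\sum_\alpha\frac{d\log m_\alpha}{d\log y}-1 .
\]
The minimum over $\varepsilon$ of $\varepsilon^2+2(1-\varepsilon)/(p-1)$ is $1-(\frac{p-2}{p-1})^2$. Under \eqref{eq:cond} this exceeds $\nu_\alpha$, so $(1-\varepsilon_\alpha)/(\nu_\alpha-\varepsilon_\alpha^2)>(p-1)/2$. Therefore
\[
\sum_\alpha\frac{d\log m_\alpha}{d\log y}
<\sum_\alpha\varepsilon_\alpha-\frac{p-1}2\sum_\alpha\varepsilon_\alpha^2
\le\sum_\alpha\varepsilon_\alpha-\sum_{\alpha<\beta}\varepsilon_\alpha\varepsilon_\beta
\le1-\Pi ,
\]
where the last step is Bonferroni's inequality. Thus $K$ is strictly decreasing. The right side of \eqref{eq:scalar} is then strictly decreasing wherever it is positive, and this set is an interval starting at $0$. It tends to $\infty$ as $y\to0$ and to $0$ as $y\to\infty$. So it takes each value $\Delta>0$ exactly once. \qed

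\medskip
To obtain \eqref{eq:cubic}, take $p=3$, $n_\alpha=1$ and $m_\alpha=m$. Then
\[
K=\frac{(1-m^0)m^2}{(m-m^0)(1+m+m^2)},\qquad
3K-1=\frac{(1-m)\,[m^0(1+2m)-m(1-m)]}{(m-m^0)(1+m+m^2)} .
\]
The function $m(1-m)/(1+2m)$ has maximum $1-\sqrt3/2$ on $[0,1]$, attained at $m=(\sqrt3-1)/2$. This point lies in $(m^0,1)$ whenever $m^0<1-\sqrt3/2$. Hence $\inf K=1/3$ exactly when $m^0\ge1-\sqrt3/2$.

\section{Optimality}\label{app:opt}

We use the I-MMSE identity \cite{gsv}. If $X$ is a square-integrable random vector and $Z$ is a standard Gaussian vector independent of $(X,O)$, then
\[
\frac d{d\gamma}I(X;\sqrt\gamma X+Z\mid O)=\frac12\,\E\big|X-\E[X\mid O,\sqrt\gamma X+Z]\big|^2 ,
\]
and the right side is continuous and nonincreasing in $\gamma\ge0$. In particular, $I_\alpha(\gamma)=I(\xi;\sqrt\gamma\xi+z\mid s)$ has derivative $(q_\alpha-\Phi_\alpha(\gamma))/2$.

\subsection{Proof of Theorem \ref{thm:opt}}

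The map \eqref{eq:family} is jointly continuous and $m$ ranges over a compact set, so uniqueness of the fixed point implies its continuity. We now assume continuity along the path.

Let $RN\,J_N(\lambda,h)$ be the mutual information between $(\xi_v)_v$ and the observations at parameters $(\lambda,h)$, conditional on $(\sigma,s,\chi)$. Then $J_N(0,0)=0$, and
\[
\partial_hJ_N=\frac12\sum_\alpha\frac{N_\alpha}N\MMSE_\alpha(\lambda,h),\qquad
\partial_\lambda J_N=\frac1{2RN}\,\E\sum_a\chi_a\big(w_a-\E[w_a\mid\text{observations}]\big)^2 .
\]
Both derivatives are bounded uniformly in $N$, the second by $\frac12\prod_\alpha q_\alpha$.

\emph{The algorithm bounds both derivatives.} Write $e^*=e(m^*(\lambda,h))$, and define
\[
\delta_\alpha=q_\alpha-m^*_\alpha(\lambda,h)-\MMSE_\alpha(\lambda,h),\qquad
\delta_0=\frac{e^*}{2(1+\lambda\kappa e^*)}-\partial_\lambda J_N .
\]
Fix a point with $\lambda>0$. Theorem \ref{thm:bayes}, applied with the enlarged side information, gives $\liminf_N\delta_\alpha\ge0$.

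To bound $\delta_0$, estimate an observed $w_a$ by $\theta Y_a+(1-\theta)\sum_\rho F_{a\rho}\hat\omega^t_{a\rho}$. The error is $(1-\theta)D^t_a-\theta\epsilon_a/\sqrt\lambda$. If $\kappa>0$, then \eqref{eq:resid} and $\E\sum_a\chi_a=LN$ show that the total squared error, divided by $RN$, has mean tending to
\[
(1-\theta)^2e^t+\frac{\theta^2}{\lambda\kappa}.
\]
The minimum over $\theta$ is $e^t/(1+\lambda\kappa e^t)$. If $\kappa=0$, the choice $\theta=0$ gives the same value. Theorem \ref{thm:bayes} brings $e^t$ arbitrarily close to $e^*$, so $\liminf_N\delta_0\ge0$.

\emph{The bounds integrate to a potential.} Define
\[
\mathcal I(m,\gamma,\lambda,h)=\sum_\alpha n_\alpha\Big[I_\alpha(h+\gamma_\alpha)-\frac{\gamma_\alpha}2(q_\alpha-m_\alpha)\Big]
+\frac1{2\kappa}\log\big(1+\lambda\kappa e(m)\big),
\]
where the last term means $\lambda e(m)/2$ if $\kappa=0$. This function is continuously differentiable. At a fixed point of \eqref{eq:family}, its derivatives in $m$ and $\gamma$ vanish, while
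\[
\partial_h\mathcal I=\frac12\sum_\alpha n_\alpha(q_\alpha-m_\alpha),\qquad
\partial_\lambda\mathcal I=\frac{e(m)}{2(1+\lambda\kappa e(m))}.
\]
The map \eqref{eq:family} is nondecreasing in $m$, $\lambda$ and $h$. So $m^*$ and the associated $\gamma^*$ are nondecreasing along the path, and they are continuous by assumption. The chain rule for continuous paths of bounded variation therefore applies.

Let $\mathcal I^*(H)$ be the value of $\mathcal I$ at the point $(1/\Delta,H)$ of the path. Since $\mathcal I=0$ at the start of the path, for each fixed $H$,
\begin{equation}\label{eq:area}
\mathcal I^*(H)-J_N(1/\Delta,H)=\int_0^{1/\Delta}\delta_0(\lambda,0)\,d\lambda
+\frac12\sum_\alpha n_\alpha\int_0^H\delta_\alpha(1/\Delta,h)\,dh+o(1).
\end{equation}

\emph{The total gap vanishes.} Discarding the tensor gives
\[
J_N(1/\Delta,H)\ge J_N(0,H)=\sum_\alpha n_\alpha I_\alpha(H)+o(1).
\]
The $\gamma^*_\alpha$ are bounded uniformly in $H$. By \eqref{eq:lin}, $I_\alpha(H+\gamma_\alpha^*)-I_\alpha(H)\le C/H$ and $e^*\le C/H$. The left side of \eqref{eq:area} is therefore at most $C/H+o(1)$, with $C$ independent of $H$.

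Fix a mode $\alpha$ and $0<h_0<H$. All integrands in \eqref{eq:area} are bounded and have nonnegative lower limits. Applying Fatou's lemma to all the other contributions gives
\[
\limsup_N\int_0^{h_0}\delta_\alpha(1/\Delta,h)\,dh\le C'/H .
\]
Let $H\to\infty$. Since $\MMSE_\alpha$ is nonincreasing in $h$,
\[
\liminf_N\MMSE_\alpha(1/\Delta,0)\ge\frac1{h_0}\int_0^{h_0}\big[q_\alpha-m^*_\alpha(1/\Delta,h)\big]\,dh .
\]
As $h_0\downarrow0$, the right side tends to $q_\alpha-m^*_\alpha$. Theorem \ref{thm:bayes} gives the matching upper bound. \qed

\subsection{Proof of Corollary \ref{cor:opt}}

The additional Gaussian channel keeps the model Gaussian and increases each $m^0_\alpha$. So \eqref{eq:cond} holds along the whole path. The fixed point is unique for $\lambda>0$ by Proposition \ref{prop:gauss}, and for $\lambda=0$ because the map is constant. Theorem \ref{thm:opt} therefore applies.

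If $\kappa\le1/\sum_\alpha n_\alpha$, the right side of \eqref{eq:scalar} is positive and decreasing on $(0,\infty)$. Hence $y\to\infty$ and $m_\alpha(y)\to1$ as $\Delta\downarrow0$. Otherwise $K(y_0)=\kappa$ for some finite $y_0$. Then $y<y_0$ for all $\Delta>0$, and the error stays above $1-m_\alpha(y_0)>0$. \qed

\end{document}
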